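# Which Hats Generate All Hats? An Exact Tauberian Theorem for Rational Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—A *hat* is a compactly supported continuous piecewise linear function on $\mathbb R^n$ with rational coefficients. We determine the hats $h$ for which every hat is, exactly and on all of $\mathbb R^n$, a finite rational linear combination of copies $h(Ax+b)$, with $A,b$ rational and $A$ invertible. This happens if and only if $n$ explicit invariants of $h$ are nonzero: its integral and $n-1$ invariants of Hadwiger type. The same theorem holds for compactly supported rational piecewise polynomials of degree at most $d$ and class $C^{d-1}$, and for polytopes. When a hat passes the test, any change to a formula of Rational Łukasiewicz logic, or to the corresponding network, can be made by adding small copies of that hat near the region that changes. With real coefficients, no countable family of hats generates all the others.

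## I. INTRODUCTION

A trained neural network is expensive, and one would like to use it again, either as a block from which other networks are assembled or as a patch that corrects a network in one region and leaves it intact elsewhere. Many-valued logic gives an exact setting for such questions. Amato, Di Nola and Gerla [1] showed that multilayer perceptrons with rational weights and activation $\psi(x)=\max(0,\min(1,x))$ compute precisely the truth tables of Rational Łukasiewicz logic. They name reuse among their motivations, and they point to the lack of tools for passing from one model to a slightly different one.

Two representations are considered in [1]. The first writes a function as a sum of Schauder hats. It is local, hence suited to reuse, but it is carried out there only for one variable. In several variables Schauder hats have infinitely many shapes, and one of them can be as complicated as the function itself. The second representation uses maxima and minima, and it has since been developed much further. Every continuous piecewise linear function on $\mathbb R^n$ is a signed sum of maxima of $n+1$ affine functions [14], and two hidden layers always suffice [4], [16]. A nonzero maximum of affine functions, however, has unbounded support. These results do not tell us whether one given hat can do the work of all Schauder hats.

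For approximation this is a classical question. By Wiener's Tauberian theorem [15], the affine copies of an integrable function span a dense subspace of $L^1$ exactly when its integral is nonzero.

Here we solve the exact problem over the rationals, in every dimension. We attach to a hat $h$ invariants $J_1(h),\dots,J_n(h)$, the last of which is the integral, and prove that the rational affine copies of $h$ span all hats if and only if none of them vanishes (Theorem III.8). The proof covers compactly supported rational piecewise polynomials of degree at most $d$ and class $C^{d-1}$, for every $d\ge0$. The truth table of
$$x_1\wedge\dots\wedge x_n\wedge\neg(x_1\oplus\dots\oplus x_n)$$
passes the test. So does every nonzero hat after a small generic projective distortion. The standard planar finite element fails it, and so does every centrally symmetric hat when $n\ge3$. Rational coefficients are essential (Proposition III.10).

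For $d=0$ the $J_k$ are Hadwiger's invariants, which classify polytopes up to cutting and translating by the theorem of Jessen and Thorup [9] and Sah [13]. Section III-B extends that theorem to every $d$, following Dupont's homological method [5] and generalizing exact sequences of Lusztig [11]. Iterated jumps along flags were applied to piecewise linear functions in [10]. The central step is an irreducibility theorem. Its simplest case concerns the Steinberg module and is due to Putman and Snowden [12], from whom we also take the use of dilations and linear recurrences in a group algebra.

## II. A SHORT ACCOUNT OF HATS AND THEIR INVARIANTS

Rational Łukasiewicz logic [7] has the connectives $\neg x=1-x$, $x\oplus y=\min(1,x+y)$ and $\delta_qx=x/q$. Its truth tables are the *rational McNaughton functions*, that is, the continuous piecewise linear maps $[0,1]^n\to[0,1]$ with rational coefficients.

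Unless we say otherwise, all vector spaces, flats (affine subspaces), simplices, maps and linear combinations are rational. We put $V=\mathbb Q^n$, with $n\ge1$. *Generic* means outside a proper algebraic subset.

*Definition II.1:* Let $d\ge0$. We denote by $\mathcal C=\mathcal C^d_n$ the space of compactly supported functions on $\mathbb R^n$, of class $C^{d-1}$, that are rational polynomials of degree at most $d$ on the cells of some finite hyperplane arrangement. For $d=0$ no continuity is required, and functions equal almost everywhere are identified. Elements of $\mathcal C$ are *splines*, and for $d=1$ they are *hats*.

A *copy* of $h$ is a function $h(Ax+b)$ with $A$ invertible. A subspace of $\mathcal C$ is *invariant* if it contains all copies of its elements. A spline is a *generator* if its copies span $\mathcal C$.

The space $\mathcal C$ is nonzero: it contains the box spline of any $n+d$ directions in general position [2].

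If the truth table $h$ of a formula $\varphi$ vanishes on the boundary of the cube, its extension by zero is a hat. The copy $h(\ell_1(x),\dots,\ell_n(x))$ is then computed by $\varphi(\psi(\ell_1),\dots,\psi(\ell_n))$. So a copy is the unchanged network of $\varphi$, preceded by one layer of $n$ neurons.

An *$r$-chain* with coefficients in a vector space $Y$ is a finite sum of oriented $r$-simplices with coefficients in $Y$, taken up to subdivision. It splits uniquely into parts lying in distinct $r$-flats. A *flag* is an increasing sequence of flats, or of linear subspaces, of consecutive dimensions. Functions on flags always have finite support. Such a function is *balanced* at a position if its sum over all choices of the member in that position, the other members being fixed, is always zero.

Let $c$ be an $r$-chain in an $r$-flat $P$, and let $P_k\subset\dots\subset P_{r-1}$ be a flag in $P$, indexed by dimension. Take the boundary of $c$ and keep the part in $P_{r-1}$, take the boundary of that part and keep the part in $P_{r-2}$, and so on. The resulting $k$-chain is the *jump* of $c$ along the flag. For $k=0$ it is an element of $Y$. The next fact is standard (compare [5]).

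*Lemma II.2:* Taking jumps is a bijection between the $r$-chains in $P$ and the $Y$-valued functions on flags $P_0\subset\dots\subset P_{r-1}$ in $P$ that are balanced at every position.

*Proof:* Since $P$ is contractible and has dimension $r$, the boundary is a bijection from its $r$-chains to its $(r-1)$-chains with zero boundary (with zero coefficient sum, if $r=1$). Apply induction in each $P_{r-1}$. The vanishing of the boundary becomes balance at the last position. ■

Under this bijection a simplex corresponds to the alternating sum of the flags spanned by the orderings of its vertices.

We regard a spline as an $n$-chain whose coefficients are its polynomial pieces. It is of class $C^{d-1}$ exactly when, for every hyperplane $\ell=0$, the coefficients of its jump along that hyperplane are constant multiples of $\ell^d$.

*Definition II.3:* Let $f\in\mathcal C$, let $1\le k<n$, and let $D=(D_k\subset\dots\subset D_{n-1})$ be a flag of linear subspaces of $V$. Add the jumps of $f$ along all flags parallel to $D$. In this sum, replace each simplex $[v_0,\dots,v_k]$ by $\frac1{k!}(v_1-v_0)\wedge\dots\wedge(v_k-v_0)$ and each coefficient by its homogeneous part of degree $d$. The result is
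$$J_k(f;D)\in\Lambda^kV\otimes\mathrm{Sym}^dV^*.$$
We write $J_k(f)$ for the function $D\mapsto J_k(f;D)$, and we put $J_n(f)=\int f$.

For a hat, $J_{n-1}(f;D)$ measures the jump of the normal derivative, integrated over all hyperplanes parallel to $D$.

Each $J_k$ is linear and unchanged by translations, and its kernel is an invariant subspace. For rational $\lambda>0$ let $\Delta_\lambda f(x)=\lambda^df(x/\lambda)$. Then
$$J_k(\Delta_\lambda f)=\lambda^kJ_k(f)\quad(k<n),\qquad J_n(\Delta_\lambda f)=\lambda^{n+d}J_n(f).\tag{1}$$

## III. A RATIONAL SPLINE IS A GENERATOR IF AND ONLY IF NONE OF ITS INVARIANTS VANISHES

We first show that generation can be tested modulo translations. We then split the quotient of $\mathcal C$ by translations into $n$ summands, and prove that each summand is irreducible.

### A. The case of one variable

This case follows from an algebraic lemma, which we state in the generality needed later.

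Let $A$ be a finite-dimensional vector space, $\mathbb Q[A]$ its group algebra with basis $\{[a]:a\in A\}$, and $Y$ any vector space. On $\mathbb Q[A]\otimes Y$ define dilations and moments by
$$\Delta_\lambda([a]\otimes y)=[\lambda a]\otimes y,\qquad \mu_k([a]\otimes y)=a^k\otimes y\in\mathrm{Sym}^kA\otimes Y,$$
and put $\mu_{-1}=0$. A $\mathbb Q[A]$-submodule is *stable* if it is preserved by every $\Delta_\lambda$ with $\lambda>0$.

*Lemma III.1:* Let $M\subseteq M'$ be stable submodules such that
$$\mu_k(M')\subseteq\mu_k(M)+A\cdot\mu_{k-1}(M')\quad\text{for all }k\ge0.\tag{2}$$
Then $M=M'$. Condition (2) holds if $M'$ is spanned by $M$ and the elements $[a]x-x$ with $a\in A$, $x\in M'$.

*Proof:* We have $\mu_k([ta]x)=\sum_j\binom kj t^ja^j\mu_{k-j}(x)$. Comparing coefficients of $t$ gives $A\cdot\mu_{k-1}(M)\subseteq\mu_k(M)$, and likewise for $M'$. This proves the last assertion. It also shows, by induction from (2), that $\mu_k(M')=\mu_k(M)$ for all $k$.

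Let $x=\sum_{i=1}^s[a_i]\otimes y_i\in M'$. Its moments satisfy the linear recurrence with characteristic polynomial $\prod_i(z-a_i)$. Hence they all lie in the $\mathrm{Sym}\,A$-module generated by $\mu_0(x),\dots,\mu_{s-1}(x)$. For $k<s$ choose $x_k\in M$ with $\mu_k(x_k)=\mu_k(x)$. Choose a full lattice $\Gamma\subset A$ and a finite-dimensional $Y_0\subseteq Y$ such that $x$ and all $x_k$ lie in $X=\mathbb Q[\Gamma]\otimes Y_0$. Let $\mathfrak m$ be the augmentation ideal of the Noetherian ring $\mathbb Q[\Gamma]$.

The map $\sum_{k<r}\mu_k/k!$ identifies $X/\mathfrak m^rX$ with $\bigoplus_{k<r}\mathrm{Sym}^kA\otimes Y_0$. The image of $M\cap X$ is a $\mathrm{Sym}\,A$-submodule, and it is graded because $\Delta_2$ preserves it. So it contains $\mu_k(x)$ for all $k<r$, and hence the image of $\Delta_jx$ for every integer $j\ge1$.

Thus, in the finitely generated module $\bar X=X/(M\cap X)$, all the $\Delta_jx$ lie in $\bigcap_r\mathfrak m^r\bar X$. By Krull's intersection theorem [6, Cor. 5.4], this intersection is annihilated by a single element of $1+\mathfrak m$. Write that element as $\sum_{i=1}^qc_i[b_i]$, with $\sum_ic_i=1$. Then $\sum_ic_i[b_i]\,\Delta_jx\in M$ for all $j$.

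Put $u_i=[b_i/q!]$. Taking $j=q!/l$ and applying $\Delta_{1/j}$, we get
$$\Big(\sum_ic_iu_i^l\Big)x\in M\qquad(l=1,\dots,q).$$
The polynomial $\prod_i(1-u_i^{-1}z)=1-\sum_{l=1}^q\beta_lz^l$ vanishes at each $u_i$. Therefore $1=\sum_l\beta_l\sum_ic_iu_i^l$, and $x\in M$. ■

*Proposition III.2:* For $n=1$, a spline $h$ is a generator if and only if $\int h\ne0$.

*Proof:* The distributional derivative $f^{(d+1)}$ identifies $\mathcal C$ with the stable module $M'\subset\mathbb Q[\mathbb Q]$ defined by $\mu_0=\dots=\mu_d=0$. On it, $\mu_{d+1}$ is a nonzero multiple of the integral, so the condition is necessary. If $\int h\ne0$, the span $M$ of the copies of $h$ has $\mu_k(M)=\mathrm{Sym}^k\mathbb Q$ for all $k>d$, and Lemma III.1 applies. ■

### B. Several variables: splines modulo translations

Let $W$ be a vector space of dimension $N\ge1$. A *flag of length $j$* is a flag of linear subspaces $E=(E_1\subset\dots\subset E_j)$ with $\dim E_i=i$. We put $E_0=0$. The symbol $\partial$ denotes summation over the last member of a flag.

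Let $L_j(W)$ be the space of functions $t$ on flags of length $j$ that satisfy $t(E)\in\mathrm{Sym}^dE_1\subseteq\mathrm{Sym}^dW$ and are balanced at $1,\dots,j-1$. Put $L_0(W)=\mathrm{Sym}^dW$. With $\partial$, these spaces form a complex $L(W)$. Sorting flags by their last member, we write $L_j(W)=\bigoplus_{\dim U=j}S(U)$ for $j\ge1$.

For a set $\mathcal A$ of linear hyperplanes of $W$, let $L(\mathcal A)$ be the subcomplex formed by $L_0(W)$ and the $S(U)$ with $U$ contained in some member of $\mathcal A$. We denote its homology by $H_j(\mathcal A)$. Hyperplanes are in *general position* if the equations of any $N$ or fewer of them are independent.

*Lemma III.3:* (i) The complex $L(W)$ is exact.

(ii) If $N\ge2$ and $\mathcal A$ contains infinitely many hyperplanes in general position, then $H_j(\mathcal A)=0$ for $j\le N-2$.

*Proof:* We use induction on $N$. By definition, $L(W)$ is exact in degrees $N$ and $N-1$. So (i) holds for $N=1$, and for $N\ge2$ it follows from (ii) applied to the set of all hyperplanes.

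The dual of $H_0(\mathcal A)$ is the space of forms of degree $d$ vanishing on all members of $\mathcal A$. It is zero when $|\mathcal A|>d$. This settles (ii) for $N=2$.

Let $N\ge3$, let $K\notin\mathcal A$ be a hyperplane, and put $\mathcal A^K=\{K\cap K':K'\in\mathcal A\}$. There is an exact sequence
$$0\to L(\mathcal A^K)\to L(\mathcal A)\oplus L(K)\to L(\mathcal A\cup\{K\})\to0.$$
Since $L(K)$ is exact, so is
$$H_j(\mathcal A)\to H_j(\mathcal A\cup\{K\})\to H_{j-1}(\mathcal A^K)\to H_{j-1}(\mathcal A).\tag{3}$$

Suppose first that $\mathcal A\cup\{K\}$ is finite and in general position. Then $\mathcal A^K$ is in general position and has $|\mathcal A|$ members. A form on $K$ vanishing on these members is divisible by the product of their equations, so it extends to a form vanishing on the members of $\mathcal A$. Thus $H_0(\mathcal A^K)\to H_0(\mathcal A)$ is injective. By (3) and induction on $N$ and on the size, finite families in general position have $H_j=0$ for $1\le j\le N-2$. Passing to the limit proves (ii) for infinite families in general position.

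Now add further hyperplanes $K$ to such a family, one at a time. Any given cycle needs only finitely many of them. A proper subspace of $K^*$ contains the restricted equations of only finitely many members of the original family. So $\mathcal A^K$ again contains infinitely many hyperplanes in general position, and (3) completes the induction. ■

For $1\le m\le N$ put
$$C^d_m(W)=\bigoplus_{\dim U=m}S(U)\otimes\Lambda^mU.$$
Its elements are the functions on flags of length $m$ that are balanced at $1,\dots,m-1$ and satisfy
$$t(E)\in\mathrm{Sym}^dE_1\otimes\Lambda^mE_m\subseteq\mathrm{Sym}^dW\otimes\Lambda^mW.$$
For $m<N$, let $Z^d_m(W)$ be the subspace of those that are also balanced at $m$. For $m=N$, let $Z^d_N(W)=C^d_N(W)$.

Let $\mathcal T\subseteq\mathcal C$ be the span of the differences $f(x-v)-f(x)$, with $f\in\mathcal C$ and $v\in V$.

*Proposition III.4:* (i) We have $\mathcal C/\mathcal T=\mathcal Q_1\oplus\dots\oplus\mathcal Q_n$, where $\Delta_\lambda$ acts by $\lambda^k$ on $\mathcal Q_k$ for $k<n$, and by $\lambda^{n+d}$ on $\mathcal Q_n$. The space $\mathcal Q_n$ has dimension one. For $k<n$, the $GL(V)$-module $\mathcal Q_k$ is $Z^d_{n-k}(V^*)$ twisted by a character.

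(ii) Let $2\le m\le\dim U$. Let $y$ be a function on flags of length $m-1$ in $U$, balanced at every position, with $y(E)\in\mathrm{Sym}^dE_1\otimes(\Lambda^{m-1}E_{m-1}\wedge U)$. Then $y=\partial c$ for some $c\in C^d_m(U)$.

*Proof:* Let $W$ be the space of affine functions on $V$, so that $\mathrm{Sym}^dW$ is the space of polynomials of degree at most $d$. Through their equations, flats of codimension $j$ correspond to the $j$-dimensional subspaces of $W$ that do not contain $1$. Let $\mathcal A$ consist of the hyperplanes of $W$ not containing $1$, and put $X_j=L_j(\mathcal A)$. Lemma II.2 identifies $\mathcal C$ with the kernel of $\partial$ on $X_n$. By Lemma III.3,
$$0\to\mathcal C\to X_n\to\dots\to X_1\to X_0\to0$$
is exact. It is equivariant for affine maps, up to the sign of the determinant, and for the $\Delta_\lambda$.

Sorting flats by direction gives, for $j\ge1$,
$$X_j=\bigoplus_{U\subseteq V^*,\ \dim U=j}\mathbb Q[V/U^\perp]\otimes S(U),\qquad\text{so that}\quad\mathcal C\subseteq X_n=\mathbb Q[V]\otimes S(V^*).\tag{4}$$
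Translations and the $\Delta_\lambda$ act on the first factors only.

Consider the spectral sequence for the homology of the translation group $V$ with coefficients in this complex [3, Ch. VII]:
$$\mathsf E^1_{j,k}=H_k(V;X_j)\ \Longrightarrow\ H_{j+k-n}(V;\mathcal C).$$
By Shapiro's lemma, $\mathsf E^1_{j,k}=\bigoplus_US(U)\otimes\Lambda^kU^\perp$ for $j\ge1$. This vanishes for $j>n-k$, and $\Delta_\lambda$ acts on it by $\lambda^k$.

On $X_0$, translation by $v$ is the exponential of the nilpotent derivative in direction $v$. Hence $H_k(V;X_0)$ is computed by the Koszul complex of the partial derivatives. That is the de Rham complex with coefficients of degree at most $d$, with $H_k$ corresponding to $(n-k)$-forms. Thus $\mathsf E^1_{0,n}$ is $\Lambda^nV$ tensored with the constants, and $\Delta_\lambda$ acts on it by $\lambda^{n+d}$. For $k<n$, the polynomial Poincaré lemma shows that taking parts of degree $d$ embeds $\mathsf E^1_{0,k}$ in $\mathrm{Sym}^dV^*\otimes\Lambda^kV$, where $\Delta_\lambda$ acts by $\lambda^k$.

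With these identifications the first differential is $\partial$. Higher differentials join different rows and commute with $\Delta_2$, so they vanish. Consequently $\mathsf E^2_{j,k}=0$ for $j+k<n$, and $\mathcal C/\mathcal T=H_0(V;\mathcal C)$ is the direct sum of the eigenspaces $\mathsf E^2_{n-k,k}$, for $0\le k\le n$. The summand with $k=0$ is zero, because $\partial$ is injective on $S(V^*)$.

Put $m=n-k$. A volume form identifies $\Lambda^kV$ with $\Lambda^mV^*$. For $\dim U=j\le m$, it identifies $\Lambda^kU^\perp$ with $\Lambda^jU\wedge\Lambda^{m-j}V^*$. Hence $\mathsf E^2_{m,k}=Z^d_m(V^*)$ for $0<k<n$, which proves (i). The equality $\mathsf E^2_{m-1,k}=0$ is statement (ii) for the space $V^*$, whose dimension is arbitrary. ■

### C. Several variables: irreducibility

In this subsection $W$ again has dimension $N$. Flags remain rational, but we tensor the spaces of values with $\mathbb C$. The results above extend by linearity.

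Fix a nonzero $\xi\in W^*$, and put $W_0=\ker\xi$ and $W_1=\{\xi=1\}$. The stabilizer of $\xi$ in $GL(W)$ is the affine group of $W_1$. The *depth* of a flag is the largest $j\ge0$ with $E_j\subseteq W_0$. A function has depth at most $j$ if all flags in its support do.

For an independent set $I=\{w_1,\dots,w_m\}$ define $\langle I\rangle\in C^0_m(W)$ as follows. For each permutation $\sigma$, its value at the flag spanned successively by $w_{\sigma1},\dots,w_{\sigma m}$ is $w_{\sigma1}\wedge\dots\wedge w_{\sigma m}$. All other values are zero.

Choose a basis $e_1,\dots,e_N$, and let $e_0=-\sum_{i\ge1}e_i$. If $m=N$, put $y_0=\langle e_1,\dots,e_N\rangle$. If $m<N$, let $y_0$ be the sum of $\langle I\rangle$ over the $m$-element subsets of $\{e_0,\dots,e_N\}$. In both cases $y_0\in Z^0_m(W)$.

The next lemma is akin to the decomposition of self-stresses into atoms in [8].

*Lemma III.5:* Let $\Omega\subseteq W^*$ be nonempty and Zariski open. Every $y\in Z^0_m(W)$ of depth $0$ is a linear combination of elements $gy_0$, with $g\in GL(W)$ and $\xi\circ g\in\Omega$.

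*Proof:* Apply Lemma II.2 in each flat $E_m\cap W_1$. It shows that $y$ is a finite combination of elements $\langle I\rangle$ with $I\subset W_1$. If $m=N$, let $g$ send $e_1,\dots,e_N$ to generic multiples of the vectors of $I$. Then $\xi\circ g\in\Omega$, and $gy_0$ is a nonzero multiple of $\langle I\rangle$.

Let $m<N$ and $s=N+1-m$. Choose $r_1,\dots,r_{s-1}\in W_1$ so that $B_I=I\cup\{r_1,\dots,r_{s-1}\}$ is a basis for each $I$ that occurs. Then choose $r_s$ generically, and write $r_s=-\sum_{v\in B_I}a_vv$. Let $g_I$ send $e_1,\dots,e_N$ to the vectors $a_vv$, and hence $e_0$ to $r_s$. The coordinates of $\xi\circ g_I$ are the $a_v$. By genericity they are all nonzero, and $\xi\circ g_I\in\Omega$.

Put $R=\{r_1,\dots,r_s\}$. Subtracting multiples of the $g_Iy_0$ from $y$ leaves some $y'\in Z^0_m(W)$ that is a combination of elements $\langle I'\cup R'\rangle$, with $I'\subsetneq I$ and $\emptyset\ne R'\subseteq R$. Each set $I'\cup R$ is independent. So the last member of every flag in the support of $y'$ meets $\bar R=\operatorname{span}R$ in a nonzero *coordinate* subspace, that is, one spanned by part of $R$. We claim that $y'=0$.

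Suppose not. Choose a last member $E_m$ for which $j=\dim(E_m\cap\bar R)$ is least, and take $r\in R\cap E_m$. Among the flags in the support that end in $E_m$, choose one for which the first index $i$ with $r\in E_i$ is largest. If $i<m$, balance at $i$ would give a flag in the support with a larger index. Hence $r\notin E_{m-1}$, and $D=E_{m-1}\cap\bar R$ has dimension $j-1$.

Consider the spaces $E'_m$ that complete $E_1\subset\dots\subset E_{m-1}$ to a flag in the support. By balance at $m$ there are at least two. By minimality, each meets $\bar R$ in a coordinate subspace of dimension $j$ containing $D$, and is the sum of that subspace and $E_{m-1}$. So $D$ is the intersection of two coordinate subspaces, and is itself coordinate. The spaces $E'_m$ are therefore of the form $E_{m-1}+\mathbb Qr'$, with distinct $r'\in R\setminus D$. These $r'$ are independent modulo $E_{m-1}$, so the corresponding values of $y'$ are independent. This contradicts balance at $m$. ■

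*Theorem III.6:* For $d\ge0$ and $1\le m\le N$, the $GL(W)$-module $Z=Z^d_m(W)$ has no nonzero proper submodule. This holds with complex values, and hence also with rational values.

*Proof:* We use induction on $N$, for all $d$ and $m$ at once. For $N=1$ the module has dimension one. Let $N\ge2$, and let $M\ne0$ be a submodule. Write $Z_{\le j}$ for the elements of depth at most $j$.

*Step 1: $Z=M+Z_{\le0}$.* It suffices to show that $Z_{\le j}\subseteq M+Z_{\le j-1}$ for $1\le j\le\min(m,N-1)$.

Let $U\subseteq W_0$ have dimension $j$. Restriction to the flags with $E_j=U$ gives a map
$$t\mapsto t_U\in Z^d_j(U)\otimes Z^0_{m-j}(W/U),$$
where the second factor is $\mathbb C$ if $j=m$. Fix a complement of $U$, so that $GL(U)\times GL(W/U)$ acts on $W$. Both factors are irreducible by induction. They have countable dimension over $\mathbb C$, so their endomorphisms are scalar. By the Jacobson density theorem their tensor product is irreducible. The image of $M$ is nonzero, since $GL(W)$ is transitive on flags. So $M$ maps onto the tensor product.

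Call $x\in Z$ *clean* if every member of a flag in its support that lies in $W_0$ also lies in $U$. Given $\tau\in Z^d_j(U)$, choose $x\in M$ with $x_U=\tau\otimes y_0$, where $y_0$ is formed in $W/U$ (and $y_0=1$ if $j=m$). Let $\Omega\subseteq(W/U)^*$ consist of the forms whose kernel contains no member $E_i\not\subseteq U$ of a flag in the support of $x$. It is nonempty and Zariski open. If $g\in GL(W/U)$ and $\xi\circ g\in\Omega$, then $gx$ is clean and $(gx)_U=\tau\otimes gy_0$. By Lemma III.5, or trivially if $j=m$, every $\tau\otimes y$ with $y$ of depth $0$ is the restriction of a clean element of $M$.

Now let $t\in Z_{\le j}$. For each $U$ as above, $t_U$ is a sum of such tensors, so it is the restriction of a clean element of $M$. That element has depth at most $j$, and its restriction to any other $j$-dimensional subspace of $W_0$ is zero. Subtracting these finitely many elements from $t$ leaves an element of $Z_{\le j-1}$.

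*Step 2: removing an obstruction.* Suppose $m\ge2$. The flags of depth $0$ are exactly the flags
$$(p,F)=(\mathbb Qp\subset\mathbb Qp+F_1\subset\dots\subset\mathbb Qp+F_{m-1}),$$
with $p\in W_1$ and $F$ a flag of length $m-1$ in $W_0$. Write $t(p,F)=p^d\otimes\omega(p,F)$.

Let $t\in Z_{\le0}$, and let $u$ span $F_1$. Balance at $1$ says that
$$\sum_{s\in\mathbb Q}s^i\,\omega(p+su,F)=0\qquad(0\le i\le d).\tag{5}$$
With $\iota_\xi$ denoting contraction by $\xi$, define
$$\theta(t)(F)=\sum_{p\in W_1}p^{d+1}\otimes\iota_\xi\,\omega(p,F).$$
By (5), this lies in $\mathrm{Sym}^{d+1}F_1\otimes\Lambda^{m-1}F_{m-1}$. Balance of $t$ at $i+1$ gives balance of $\theta(t)$ at $i$. So $\theta$ maps $Z_{\le0}$ to $Z^{d+1}_{m-1}(W_0)$, equivariantly for the stabilizer of $\xi$.

We claim that $\theta$ is nonzero on $M\cap Z_{\le0}$. Take $0\ne x\in M$. Since $GL(W)$ is transitive on nonzero forms, we may test the claim with $\xi$ generic for $x$. Then $x$ has depth $0$, and distinct members of dimension at least $2$ of its flags have distinct intersections with $W_0$. Fix $E_2\subset\dots\subset E_m$ from a flag in the support. Let $w_a^d\otimes\omega_a$ be the nonzero values of $x$ on its completions, where the $w_a$ span distinct lines $E_1$. The corresponding value of $\theta(x)$ is the contraction of
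$$\sum_a\frac{w_a^{d+1}\otimes\omega_a}{\xi(w_a)}.$$
The terms have distinct poles as functions of $\xi$, so the sum is generically nonzero. Since $\iota_\xi$ is injective on $\Lambda^mE_m$, the claim follows.

By induction, $\theta$ maps $M\cap Z_{\le0}$ onto $Z^{d+1}_{m-1}(W_0)$. Let $K=\ker\theta\subseteq Z_{\le0}$. For $m=1$ put $K=Z_{\le0}$. In both cases
$$Z=M+K.\tag{6}$$

*Step 3: multiplication by a linear form.* Let $t\in K$ and $\eta\in W^*$. We construct $t'\in Z$ with
$$t'(p,F)=\eta(p)\,t(p,F)\tag{7}$$
on all flags of depth $0$. Let $\partial_\eta$ be the derivation of $\mathrm{Sym}\,W$ that extends $\eta$.

If $m=1$, we may write the values of $t$ as $c_pp^{d+1}$, with $\sum_pc_pp^{d+1}=0$. Then
$$\partial_\xi\sum_pc_p\eta(p)p^{d+1}=\partial_\eta\sum_pc_pp^{d+1}=0.$$
So $\sum_pc_p\eta(p)p^{d+1}$ lies in $\mathrm{Sym}^{d+1}W_0$. That space is spanned by powers, so the sum can be cancelled by values on lines of $W_0$.

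Let $m\ge2$. Formula (7) defines a function $t_0$ on flags of depth $0$. It retains all the balance conditions of $t$ except the one at position $1$. For a flag $E$ of depth $j$, with $1\le j<m$, put
$$t'(E)=(-1)^j\sum_{p\in E_{j+1}\cap W_1}t_0(\mathbb Qp,\ \mathbb Qp+E_1,\dots,\mathbb Qp+E_{j-1},\ E_{j+1},\dots,E_m).$$
Group the points $p$ into lines parallel to $E_1$. Then (5) shows that $t'(E)\in\mathrm{Sym}^dE_1\otimes\Lambda^mE_m$. We check balance at a position $i$, for flags with $E_m\not\subseteq W_0$.

- If $i<m$ and $E_{i+1}\subseteq W_0$, it follows from balance of $t_0$ at $i+1$.
- If $E_{i-1}\not\subseteq W_0$, it follows from balance of $t_0$ at $i$.
- If $i<m$, $E_{i-1}\subseteq W_0$ and $E_{i+1}\not\subseteq W_0$, then exactly one flag in the sum has depth $i$, and the others have depth $i-1$. By definition, the first value is minus the sum of the others.

For $m=N$ these are all the conditions. For $m<N$ there remains balance at $m$ over the flags $F$ of length $m-1$ in $W_0$. The values defined so far contribute
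$$y(F)=(-1)^{m-1}\sum_{p\in W_1}\eta(p)\,p^d\otimes\omega(p,F).$$
This function is balanced at every position, because $t$ is balanced at $2,\dots,m$. Moreover $(d+1)\,\iota_\xi y=\pm\partial_\eta\theta(t)=0$. Hence $y(F)\in\mathrm{Sym}^dF_1\otimes(\Lambda^{m-1}F_{m-1}\wedge W_0)$. By Proposition III.4(ii), $y=\partial c$ with $c\in C^d_m(W_0)$. Setting $t'=-c$ on flags of depth $m$ gives $t'\in Z$.

*Step 4: conclusion.* Choose an origin $o\in W_1$, and define
$$\rho(t)=\sum_{p\in W_1}[p-o]\otimes\big(F\mapsto\iota_\xi\,\omega(p,F)\big)\in\mathbb Q[W_0]\otimes Y.$$
Here $Y$ is the space of $\Lambda^{m-1}W_0$-valued functions on flags of length $m-1$ in $W_0$; for $m=1$ it is $\mathbb C$. The map $\rho$ commutes with translations of $W_1$. It commutes with dilations about $o$ up to a scalar factor. So $\rho(M)\subseteq\rho(Z)$ are stable submodules.

Choose $a_i\in W_0$ and $\eta_i\in W^*$ with $p-o=\sum_i\eta_i(p)a_i$ on $W_1$. For $t\in K$, let $t'_i$ be given by Step 3 for $\eta_i$. Then $\mu_0(\rho t)=0$ by balance at $1$, and
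$$\mu_k(\rho t)=\sum_ia_i\,\mu_{k-1}(\rho t'_i)\qquad(k\ge1).$$
Together with (6), this is condition (2). By Lemma III.1, $\rho(M)=\rho(Z)$, that is, $Z=M+\ker\rho$.

Let $0\ne t\in\ker\rho$, and take a flag of least depth $j\ge1$ in its support. If $j<m$, balance at $j$ gives a flag of depth $j-1$ in the support, which is impossible. So all flags of $t$ lie in $W_0$. Hence $\ker\rho=0$ if $m\ge N-1$, and in that case we are done.

If $m\le N-2$, then $\ker\rho=Z^d_m(W_0)$. Translations of $W_1$ act trivially on it, hence on $Z/M$. They are transvections, and their conjugates generate $SL(W)$, so $SL(W)$ acts trivially on $Z/M$. By induction, the surjection $Z^d_m(W_0)\to Z/M$ is zero or injective. But $SL(W_0)$ fixes no nonzero element of $Z^d_m(W_0)$, since its orbits on flags are infinite. Thus $Z/M=0$. ■

### D. Generators, formulas and networks

It remains to see that no invariant vanishes identically. Let $h\in\mathcal C$, and let $\eta\in V^*$ satisfy $|\eta|<1$ on the support of $h$. Put
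$$h_\eta(x)=(1+\eta(x))^d\,h\Big(\frac x{1+\eta(x)}\Big)$$
where $1+\eta(x)>0$, and $h_\eta(x)=0$ elsewhere. The map $g(y)=y/(1-\eta(y))$ is a diffeomorphism near the support of $h$ and preserves flats. Hence $h_\eta\in\mathcal C$.

*Proposition III.7:* If $h\ne0$, then $J_1(h_\eta),\dots,J_n(h_\eta)$ are all nonzero for generic $\eta$ as above.

*Proof:* A change of variables gives
$$\int h_\eta=\int h(y)(1-\eta(y))^{-n-d-1}dy.$$
Integrating $h_\eta$ simplex by simplex shows that this is a rational function of $\eta$. Its Taylor terms are positive multiples of the moments $\int h\,\eta^j$. These cannot all vanish identically, so the function is generically nonzero.

Let $1\le k<n$. By Lemma II.2, $h$ has a nonzero jump along some flag $P_k\subset\dots\subset P_{n-1}$. This jump is $\ell^d$ times a step function $u$ on $P_k$. The jump of $h_\eta$ along the image flag is obtained by transport under $g$. Its signed volume is a nonzero multiple of $\int_{P_k}u(y)(1-\eta(y))^{-k-1}dy$, which is generically nonzero by the same argument.

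Two distinct flats of the same positive dimension have parallel images only if their projective closures meet on the projective hyperplane $\eta=1$ in a common subspace of codimension one. For generic $\eta$ this happens for none of the finitely many flats involved. So no other flag cancels this contribution to $J_k(h_\eta)$. ■

*Theorem III.8:* Let $n\ge1$ and $d\ge0$. An invariant subspace $M\subseteq\mathcal C^d_n$ is the whole space if and only if none of $J_1,\dots,J_n$ vanishes identically on $M$. In particular:

(i) A spline $h$ is a generator if and only if $J_k(h)\ne0$ for $k=1,\dots,n$.

(ii) The space $\mathcal C^d_n$ has exactly $n$ maximal proper invariant subspaces, namely the kernels of the $J_k$.

(iii) For every nonzero spline $h$ and every small generic $\eta$, the spline $h_\eta$ is a generator.

*Proof:* Each $\ker J_k$ is invariant, and it is proper by Proposition III.7. This gives necessity.

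Conversely, suppose that no $J_k$ vanishes on $M$. The image $\bar M$ of $M$ in $\mathcal C/\mathcal T$ is preserved by $\Delta_2$. So it is the sum of its intersections with the eigenspaces $\mathcal Q_k$ of Proposition III.4. By (1), $J_k$ vanishes on every summand except $\mathcal Q_k$. Hence $\bar M\cap\mathcal Q_k$ is a nonzero $GL(V)$-submodule of $\mathcal Q_k$. It equals $\mathcal Q_k$, by Theorem III.6 if $k<n$ and by dimension if $k=n$. Thus $\mathcal C=M+\mathcal T$. By (4), $M$ and $\mathcal C$ are stable submodules of $\mathbb Q[V]\otimes S(V^*)$, and Lemma III.1 gives $M=\mathcal C$.

Statements (i) and (iii) follow at once. So does (ii), since by (1) no $\ker J_k$ contains another. ■

We now return to formulas and networks, so that $d=1$.

*Corollary III.9:* Let $h$ be the truth table of a Rational Łukasiewicz formula in $n$ variables. Suppose that $h$ vanishes on the boundary of the cube, and extend it by zero. The following conditions are equivalent, and they can be decided from the formula.

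(a) $J_k(h)\ne0$ for $k=1,\dots,n$.

(b) For all rational McNaughton functions $f,g$, every open $O\subseteq\mathbb R^n$ containing the closure of $\{f\ne g\}$, and every $\varepsilon>0$, there is a finite rational decomposition
$$g(x)=f(x)+\sum_i\alpha_i\,h(A_ix+b_i)\qquad(x\in[0,1]^n)$$
in which the support of each copy lies in $O$ and has diameter less than $\varepsilon$.

*Proof:* The invariants can be computed from a triangulation on which $h$ is linear, so (a) is decidable.

Assume (b). Take $f=0$, let $O$ be the open cube, and let $g$ be supported in $O$. The decomposition then holds on all of $\mathbb R^n$. The copies of such functions $g$ span all hats, so $h$ is a generator and (a) holds.

Assume (a). Extend $g-f$ to a rational continuous piecewise linear function $u$ on $\mathbb R^n$. Choose a hat $c\ge0$ that is supported in $O$ and equals $1$ on $\{f\ne g\}$. The hat $\max(-c,\min(u,c))$ is supported in $O$ and agrees with $g-f$ on the cube. A fine triangulation writes it as a combination of Schauder hats $F$ whose supports have convex hull inside $O$.

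Write one such $F$ as $\sum_{i=1}^s[v_i]\otimes y_i$ according to (4), with the $v_i$ in its support. For $q\ge s$, division with remainder gives $z^q\equiv\sum_{j=1}^s\beta_jz^j$ modulo $\prod_i(z-[v_i])$, where $\beta_j$ is homogeneous of degree $q-j$ in the $[v_i]$. Hence
$$\Delta_qF=\sum_{j=1}^s\beta_j\,\Delta_jF.$$
Applying $\Delta_{1/q}$ writes $F$ as a combination of homothetic copies of itself. They have ratio at most $s/q$ and are supported in the convex hull of the support of $F$. By Theorem III.8 we can fix one decomposition of $F$ into copies of $h$. Transport it to each of these homothetic copies. For large $q$, all the resulting supports have diameter less than $\varepsilon$ and lie in $O$. ■

The restriction to rational numbers cannot be removed. The obstruction is in the spirit of Dehn's invariant.

*Proposition III.10:* Allow real coefficients in hats, affine maps and linear combinations. Then, for every $n\ge1$, no family of fewer than $2^{\aleph_0}$ hats generates all real hats.

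*Proof:* Let $\mathbb K$ be the field generated by the slopes of the hats in the family. Choose a real $a>0$ transcendental over $\mathbb K$, and a derivation $D$ of the field $\mathbb R$ with $D|_{\mathbb K}=0$ and $Da=1$. Put
$$\Phi(f)=\int D(\nabla f(x))\,dx\in\mathbb R^n,$$
where $D$ is applied to each entry of the piecewise constant gradient. The map $\Phi$ is additive. Since $\int\nabla f=0$, the Leibniz rule gives
$$\Phi\big(c\,f(Ax+b)\big)=c\,|\det A|^{-1}A^{\mathsf T}\Phi(f).$$
So $\Phi$ vanishes on the span of the copies of the family. On the hat $\max(0,\min(ax_1,x_2,\dots,x_n,1-\sum_ix_i))$, however, the first entry of $\Phi$ is the volume of the piece with gradient $(a,0,\dots,0)$, which is positive. ■

### E. Examples

1. The truth table of $x_1\wedge\dots\wedge x_n\wedge\neg(x_1\oplus\dots\oplus x_n)$ is a tent over the standard simplex, and its integral is positive. For $n\ge2$, it bends along no other hyperplane parallel to $x_n=0$. Its jump along $x_n=0$ is a single simplex with coefficient $\pm x_n$. Distinct faces of a simplex of the same positive dimension are never parallel, so every $J_k$ is nonzero. This formula is a generator for every $n$.

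2. Let $f$ be an even spline. The reflection $x\mapsto-x$ multiplies its chain by $(-1)^n$, and acts on $\Lambda^kV\otimes\mathrm{Sym}^dV^*$ by $(-1)^{k+d}$. So $J_k(f)=0$ whenever $k<n$ and $n+k+d$ is odd. Taking $d=1$ and $k=n-2$, we see that for $n\ge3$ all centrally symmetric hats together fail to generate.

3. The pyramid $\psi(1-\sum_i|x_i|)$ is a generator exactly when $n\le2$. For $n=2$, the two base edges parallel to $x_1+x_2=0$ contribute to $J_1$ with the same sign. In every dimension, Theorem III.8(iii) shows that the lopsided pyramid
$$\psi\Big(1-\sum_{i=1}^n\big[\psi((1-\eta_i)x_i)+\psi(-(1+\eta_i)x_i)\big]\Big)$$
is a generator for generic $\eta\in(-1,1)^n$. For rational McNaughton functions this gives a local form of the two-layer theorem of [4], [16]. Each neuron of the second hidden layer can be taken to have $2n$ inputs and arbitrarily small support, and all these neurons have the same affine shape.

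4. The Courant finite element $\psi(1-\max(|x|,|y|,|x-y|))$ has four horizontal edges of length one. Across them, $\partial/\partial y$ jumps by $1,-1,-1,1$. The other two edge directions behave in the same way, so $J_1=0$. Its copies span a dense subspace of $L^1$, yet no finite combination of them equals the square pyramid.

5. Let $d=0$ and $n=2$. A convex polygon has $J_1=0$ exactly when it is centrally symmetric. So the affine images of a rational convex polygon give, by rational linear combination, the indicator function of every rational polygon if and only if it has no centre of symmetry.

## IV. CONCLUSIONS

The representation by hats works in any number of variables, and one shape of hat is enough. Whether a given compactly supported rational network can serve as that shape is decided by $n$ invariants. When it can, a rational network on the cube can be turned into any other by keeping its existing units and adding copies of one fixed subnetwork near the set where the two functions differ. The criterion extends to rational splines of maximal smoothness, and for hats it has no counterpart over the reals.

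We have given no bound on the number of copies, although a decomposition can be found by enumeration whenever one exists. We also leave open the splines of lower smoothness, and the problem of deciding whether a given hat lies in the span of the copies of a hat that is not a generator.

## REFERENCES

[1] P. Amato, A. Di Nola and B. Gerla. Neural networks and rational Łukasiewicz logic. In *Proceedings of NAFIPS*, 2002.

[2] C. de Boor, K. Höllig and S. Riemenschneider. *Box Splines*. Springer, 1993.

[3] K. S. Brown. *Cohomology of Groups*. Springer, 1982.

[4] F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[5] J. L. Dupont. *Scissors Congruences, Group Homology and Characteristic Classes*. World Scientific, 2001.

[6] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[7] B. Gerla. Rational Łukasiewicz logic and DMV-algebras. *Neural Network World*, 11, 2001.

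[8] M. de Guzmán and D. Orden. From graphs to tensegrity structures: geometric and symbolic approaches. *Publicacions Matemàtiques*, 50:279–299, 2006.

[9] B. Jessen and A. Thorup. The algebra of polytopes in affine spaces. *Mathematica Scandinavica*, 43:211–240, 1978.

[10] C. Koutschan, A. Ponomarchuk and J. Schicho. Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421, 2024.

[11] G. Lusztig. *The Discrete Series of $GL_n$ over a Finite Field*. Princeton University Press, 1974.

[12] A. Putman and A. Snowden. The Steinberg representation is irreducible. *Duke Mathematical Journal*, 172, 2023. arXiv:2107.00794.

[13] C.-H. Sah. *Hilbert's Third Problem: Scissors Congruence*. Pitman, 1979.

[14] S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory*, 51:4425–4431, 2005.

[15] N. Wiener. Tauberian theorems. *Annals of Mathematics*, 33:1–100, 1932.

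[16] J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.
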